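# Quantum Graph Search with Non-Uniform Costs: Tight Bounds for Trees and a Quadratic Limit for General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Graph Search Problem a target $x$ is hidden in a graph. A query to a vertex $v$ takes a known integer time $c(v)\ge1$, and it either finds $x$ or reveals which remaining component contains $x$. We ask how much query time is saved by a searcher who can query in superposition. For trees we answer this up to an absolute constant factor, for all costs and all target weights. The quantum optimum is that of a classical searcher who pays $(\sum_{v\in S}c(v)^2)^{1/2}$ to query a whole set $S$, and it is attained by running Szyfelbein's recursive separator algorithm on the squared costs. As a consequence, the largest speedup on a tree with $N$ leaves and cost ratio at most $R$ is $\Theta(\sqrt{\min\{N,R\}})$. For general graphs we introduce a reversible version of the query model and prove that the classical average cost is at most a constant times the average squared quantum search time. The formula for trees already fails on grids.

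## 1 Introduction

The Graph Search Problem (GSP) extends binary search from paths to graphs. The searcher queries a vertex $v$, waits $c(v)$ units of time, and learns either that $v$ is the target or which component of the remaining graph contains the target. A weight $w(x)$ describes how often $x$ is searched for, and the goal is a decision tree of minimum weighted search time. Szyfelbein [18] introduced the version with both costs and weights. He obtained a $(4+\epsilon)$-approximation for trees and an $O(\sqrt{\log n})$-approximation for general graphs, in both cases by recursively removing cheap separators.

We ask what the optimal search time is when the searcher is quantum. Two extreme cases are classical results of quantum computing. A star with an expensive center and $n$ unit-cost leaves is unstructured search, and Grover's algorithm [9] reduces the time from $\Theta(n)$ to $\Theta(\sqrt n)$. A path with unit costs is ordered search, where only a constant factor can be saved [10]. A tree with non-uniform costs can mix these two behaviors at many scales, and a quantum algorithm could conceivably make one query useful at all of these scales at once. We show that this gains only a constant factor.

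### 1.1 Motivations and Applications

Searching in trees with costs and weights contains several quantum search problems that have been treated separately: ordered search [10], search with variable times [3], search with a prior [15], and search in forest-like partial orders [14]. For the last of these, the general upper and lower bounds of [14] differ by a factor of $\log n$. Our theorems cover all four, and their combinations, up to a constant factor.

The question also gives non-uniform costs a new role. On trees they turn out to be the only source of an asymptotic quantum advantage.

### 1.2 Organization of the paper and our results

Section 2 defines the model and proves the basic lower bound. As usual in query complexity, computation between queries is free. All hidden constants are absolute.

Section 3 treats trees. The classical cost of a decision tree $D$ is $\sum_v c(v)W_v$, where $W_v$ is the weight of the candidate set in which $v$ is queried [18]. Let $\overline W_v$ be the part of this weight outside the heaviest component left by the query. We prove that the quantum optimum is
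$$\Theta\Big(\min_D\sum_v c(v)\sqrt{W_v\overline W_v}\Big),$$
and that a decision tree attaining it up to a constant factor can be found in $O(n^4)$ time (Theorem 2). We then give a characterization that holds for all targets simultaneously (Theorem 3), and we determine the largest possible speedup on every tree (Theorem 4).

Section 4 treats general graphs. We do not determine the quantum optimum there. We show that a quantum strategy with expected times $t(x)$ yields a decision tree of cost $O(\sum_x w(x)t(x)^2)$ (Theorem 5), and that grids admit almost no speedup (Theorem 6).

Appendix A discusses related work and the origin of the techniques. Appendix B contains the quantum algorithm, and Appendix C the remaining proof.

## 2 Notions and Preliminaries

An instance $(G,c,w)$ consists of a connected graph $G$ on a set $V$ of $n\geq2$ vertices, with positive integer costs $c$ and weights $w$. We identify subgraphs with their vertex sets, and $G-S$ is the set of components left after deleting $S$. For a function $f$ on $V$ we write
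$$f(S)=\sum_{v\in S}f(v),\qquad \operatorname{avg}_S f=\frac1{w(S)}\sum_{v\in S}w(v)f(v),\qquad \|S\|=\Big(\sum_{v\in S}c(v)^2\Big)^{1/2}.$$
In a tree $T$, $P_{xy}$ is the path from $x$ to $y$, including both ends. Every nonnegative function $f$ on $T$ has a *centroid*, a vertex $r$ with $f(H)\le f(T)/2$ for all $H\in T-r$.

### 2.1 Decision trees and batch strategies

A *batch strategy* $B$ for a connected graph $H$ selects a nonempty *batch* $S_H\subseteq H$. If the target lies in $S_H$, it is found. Otherwise the search continues with a batch strategy for the component of $H-S_H$ containing the target. The subgraphs that arise are the *candidate sets*. Let $b(B,x)$ be the sum of $\|S\|$ over the batches $S$ used for target $x$. Summing over candidate sets gives
$$\sum_x w(x)\,b(B,x)=\sum_H w(H)\,\|S_H\|.\tag{1}$$

A *decision tree* $D$ is a batch strategy whose batches are single vertices. We denote by $Q(D,x)$ the set of queries made for target $x$, which includes $x$ itself. The classical optimum is $\mathrm{OPT}(G)=\min_D\sum_x w(x)\,c(Q(D,x))$.

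### 2.2 Cuts and separators

A set $S$ is an *$\alpha$-separator* of $H$ if every component of $H-S$ has weight at most $w(H)/\alpha$. We use the standard threshold rounding. The length of a path is the sum of the lengths of all its vertices.

**Lemma 1.** *Let $\ell\ge0$ be vertex lengths, let $r$ be a vertex, and let $\theta>0$. There is a random set $S$ with $\Pr[v\in S]\le\ell(v)/\theta$ that meets every path from $r$ to a vertex at distance at least $\theta$ from $r$.*

*Proof.* Let $d$ be the distance from $r$. Take $S=\{v: d(v)-\ell(v)<\rho\le d(v)\}$ for a uniform $\rho\in(0,\theta]$. On any such path, the first vertex with $d(v)\ge\rho$ belongs to $S$. ∎

### 2.3 Quantum strategies

In the GSP a response depends on the earlier queries, so we make the set of queried vertices part of the state. The searcher may *delete* a vertex $v$ or *restore* it, each in time $c(v)$. When the deleted set is $S$, the *response* is $x$ if $x\in S$, and otherwise it is the component of $G-S$ containing $x$. Restoring is useless to a classical searcher, so classically this is exactly the GSP. A quantum searcher needs it to create interference.

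Formally, take the cube whose corners are the subsets of $V$. Subdivide each edge $\{S,S\cup\{v\}\}$ into $c(v)$ edges, called *$v$-edges*. The vertices of the resulting graph are *positions*, which we view as points $p\in[0,1]^V$. The state space has the basis $|p,p',z\rangle$, where $p$ is the position, $p'$ is equal or adjacent to $p$, and $z$ is a workspace containing a stop flag. A *quantum strategy* starts in a fixed state at position $\emptyset$ and repeats three operations.

1. It applies a unitary that preserves $p$ and may depend on the step number. At a corner, the unitary may depend on $x$ through the response. At other positions it does not depend on $x$.
2. It measures whether the flag is set and $p$ is a corner containing $x$. If so, the search ends.
3. It *moves*, by swapping $p$ and $p'$.

Let $t(x)$ be the expected number of moves for target $x$, which we require to be finite. Random choices and other measurements are simulated in the workspace in the usual way.

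> **Quantum Graph Search Problem**
>
> **Input:** An instance $(G,c,w)$.
>
> **Output:** A quantum strategy minimizing $\sum_x w(x)t(x)$. The infimum is denoted by $\mathrm{QOPT}(G)$.

For trees there is also the usual oracle model with known query times [3], in which a call to $v$ takes time $c(v)$ and writes the response at $\{v\}$ into a register. Such a call is simulated by a round trip $\emptyset\to\{v\}\to\emptyset$. Our algorithms use only these round trips, each of which is simulated by two calls. Hence our results for trees hold in both models.

**Lemma 2.** *Suppose that for every $M$ there is a procedure that makes at most $M$ moves and outputs a vertex, and that it outputs the target $x$ with probability at least $1/16$ whenever $M\ge\tau(x)$. Then some quantum strategy has $t(x)=O(\tau(x)+c(x))$ for all $x$.*

*Proof.* For $M=1,2,4,\dots$, run the procedure 22 times. After each run, measure the position and return to $\emptyset$. Then query the output $y$ by a round trip if $c(y)\le M$, and stop if it is the target. A round takes $O(M)$ moves. Once $M\ge\max\{\tau(x),c(x)\}$, each round fails with probability at most $(15/16)^{22}<1/4$, so the expected time is bounded by a geometric series. ∎

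In particular, allowing bounded error would save at most a constant factor and the final query to $x$.

### 2.4 Amplitude assignments and basic bounds

An *amplitude assignment* is a function $u:V\times V\to\mathbb R_{\ge0}$ such that for all $x,y$, possibly equal, and every path $P$ from $x$ to $y$,
$$\sum_{v\in P}u(x,v)\,u(y,v)\ge1.\tag{2}$$
For such a function we write
$$m(x)=\sum_v c(v)u(x,v)^2,\qquad \beta_H(v)=\operatorname{avg}_H u(\cdot,v).$$
The next lemma is a form of the adversary method. It is the only fact about quantum strategies that our lower bounds use.

**Lemma 3.** *For every quantum strategy there is an amplitude assignment with $m(x)\le t(x)$ for all $x$.*

*Proof.* Let $\psi_x^k$ be the unnormalized state of the unfinished search just before move $k$, so that $t(x)=\sum_k\|\psi_x^k\|^2$. Let $\Pi_v$ project onto the states in which $pp'$ is a $v$-edge. Define
$$u(x,v)^2=\frac1{c(v)}\sum_k\|\Pi_v\psi_x^k\|^2.$$
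Then $m(x)\le t(x)$.

Fix $x,y,P$. Let $\varphi$ be multiplication by $\max\{0,1-\sum_{v\in P}p_v\}$, and let $a_k=\langle\psi_x^k,\varphi\psi_y^k\rangle$. We have $a_1=1$ and $a_k\to0$. At a position with $\varphi>0$, no vertex of $P$ is fully deleted. The unitaries for $x$ and $y$ therefore agree there, and neither search ends. Thus only moves change $a_k$.

Along a $v$-edge, $\varphi$ changes by at most $1/c(v)$ if $v\in P$, and it does not change otherwise. Hence
$$1\le\sum_k|a_{k+1}-a_k|\le\sum_{v\in P}\frac1{c(v)}\sum_k\|\Pi_v\psi_x^k\|\,\|\Pi_v\psi_y^k\|,$$
and Cauchy–Schwarz gives (2). ∎

We also need a version of Hardy's inequality.

**Lemma 4.** *Let $H_0\supset H_1\supset\cdots$ be nonempty vertex sets with $w(H_{j+1})\le q\,w(H_j)$, where $q<1$. For every $f\ge0$,*
$$\sum_j w(H_j)\,(\operatorname{avg}_{H_j}f)^2\le(1-\sqrt q)^{-2}\sum_y w(y)f(y)^2.$$

*Proof.* Let $z_k^2=\sum_{y\in H_k\setminus H_{k+1}}w(y)f(y)^2$, where the set following the last one is empty. Cauchy–Schwarz on each difference gives $\sqrt{w(H_j)}\operatorname{avg}_{H_j}f\le\sum_{k\ge j}q^{(k-j)/2}z_k$. Now apply Young's convolution inequality. ∎

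## 3 Searching in Trees

Throughout this section the input is a tree $T$. A *guided* decision tree assigns to each vertex $v$ a number $\lambda_v\in(0,1]$ and, optionally, a *guess*, which is a component of $T-v$. A query to $v$ charges the target $c(v)\lambda_v$ if the target lies in the guess, and $c(v)/\lambda_v$ otherwise. Let $\kappa(x)$ be the total charge to $x$ over $Q(D,x)$. Note that $\kappa(x)\ge c(x)$.

Our upper bounds use the following adaptation of known speedups of decision trees [4, 8, 13].

**Theorem 1.** *For every guided decision tree of a tree $T$ there is a quantum strategy with $t(x)=O(\kappa(x))$ for all $x$.*

*Proof.* See Appendix B. ∎

**Lemma 5.** *For every batch strategy $B$ for $T$ there is a guided decision tree $D$ with $\kappa(x)\le7\,b(B,x)$ for all $x$. If $T$ has $N$ leaves, then also $c(Q(D,x))\le4\sqrt N\,b(B,x)$.*

*Proof.* Consider a batch $S$ in a candidate set $H$. Let $r$ be a centroid of $H$ for the function equal to $c^2$ on $S$ and to zero elsewhere. Let $S'$ consist of those $v\in S$ that are the only vertex of $S$ on $P_{rv}$.

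Query the vertices of $S'$ one by one, with $\lambda_v=c(v)/\|S'\|$. Guess the component containing $r$, making no guess if $v=r$, and stop at the first response that was not guessed. The correct guesses are charged at most $\|S'\|$ in total, and the last response at most $\|S'\|$. When $T$ is rooted at $r$, the subtrees below the vertices of $S'$ are disjoint. So $|S'|\le N$ and $c(S')\le\sqrt N\|S'\|$.

The new candidate set $H'$ either avoids $S$ or lies in a component of $H-r$. In both cases $\|S\cap H'\|\le\|S\|/\sqrt2$. Repeat with $S\cap H'$ until it is empty. The norms of the sets $S'$ sum to at most $\|S\|/(1-2^{-1/2})<3.5\|S\|$, which gives both bounds. ∎

### 3.1 How to search in trees

For a decision tree $D$, let $H_v$ be the candidate set in which $v$ is queried. Put $W_v=w(H_v)$ and $\overline W_v=W_v-\max_{K\in H_v-v}w(K)$, where an empty maximum is zero. Define
$$\operatorname{geo}(D)=\sum_v c(v)\sqrt{W_v\overline W_v}.$$

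We use the procedure `SeparatorFPTAS` of [18, Theorem 1]. Given a tree $H$ with costs and weights, and numbers $\alpha,\delta>0$, it runs in $O(n^3/\delta^2)$ time. It returns a set that costs no more than the cheapest $\alpha$-separator and leaves components of weight at most $(1+\delta)w(H)/\alpha$.

**Theorem 2.** *For every instance $(T,c,w)$ in which $T$ is a tree, one can compute in $O(n^4)$ time a batch strategy $B$ such that*
$$\mathrm{QOPT}(T),\qquad \sum_x w(x)\,b(B,x),\qquad \min_D\operatorname{geo}(D)$$
*are within absolute constant factors of each other.*

*Proof.* We run the recursion of [18] on the squared costs.

> **Algorithm 1.** `Batches`$(H)$
>
> 1. $S_H\gets$ `SeparatorFPTAS`$(H,c^2,w,\alpha=2,\delta=1/8)$.
> 2. Use $S_H$ as the batch of $H$.
> 3. For each $K\in H-S_H$, call `Batches`$(K)$.

There are at most $n$ calls, and each level of recursion multiplies the weight by at most $9/16$. Let $u$ be any amplitude assignment. The main step is to show that
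$$\sum_H w(H)\|S_H\|\le2000\sum_x w(x)m(x).\tag{3}$$

Each separator will be paid for partly by the averages $\beta_H$ and partly by the values $m(x)$ of individual targets. The difficulty is that the same part of $m(x)$ could be charged at every level. To prevent this, each candidate set inherits an inflated copy of the averages of its ancestors. Set $\hat\beta_T=\beta_T$, and for a candidate set $H$ with parent $H'$ set
$$\hat\beta_H(v)=\beta_H(v)+\tfrac76\,\hat\beta_{H'}(v)\qquad(v\in H).$$
Let $r_H$ be a centroid of $H$ for $w$, and define
$$F_H=\sum_{v\in H}c(v)\hat\beta_H(v)^2,\qquad L_H(x)=\sum_{v\in P_{xr_H}}\frac{\hat\beta_H(v)^2}{c(v)}.$$
We have $L_H(x)>0$, since (2) gives $u(v,v)\ge1$. Let $X_H$ be the set of those $x\in H$ for which
$$\sum_{v\in P_{xr_H}}u(x,v)\beta_H(v)\ge\frac18.$$

**Lemma 6.** $\displaystyle w(H)\|S_H\|^2\le4F_H\sum_{x\in X_H}\frac{w(x)}{L_H(x)}.$

*Proof.* Write $r=r_H$ and $Y=H\setminus X_H$. Sum (2) over $x,y\in Y$ with weights $w(x)w(y)$. Since $P_{xy}\subseteq P_{xr}\cup P_{yr}$, we obtain
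$$w(Y)^2\le2w(H)\sum_{x\in Y}w(x)\sum_{v\in P_{xr}}u(x,v)\beta_H(v)\le\frac{w(H)\,w(Y)}4.$$
Thus $w(Y)\le w(H)/4$.

Let $\theta$ be a weighted median of $L_H$, so that both $\{L_H\le\theta\}$ and $\{L_H\ge\theta\}$ have weight at least $w(H)/2$. The vertices of $X_H$ with $L_H\le\theta$ have weight at least $w(H)/4$. Therefore
$$\frac{w(H)}\theta\le4\sum_{x\in X_H}\frac{w(x)}{L_H(x)}.$$

Apply Lemma 1 in $H$ with lengths $\hat\beta_H(v)^2/c(v)$, root $r$ and radius $\theta$. The resulting set is always a 2-separator. Indeed, a component containing $r$ lies in $\{L_H<\theta\}$, and any other component lies in a component of $H-r$. The expected squared norm of this set is at most $F_H/\theta$. Hence $\|S_H\|^2\le F_H/\theta$, and the claim follows. ∎

**Lemma 7.** $\displaystyle\sum_H w(H)F_H\le1024\sum_x w(x)m(x).$

*Proof.* Fix $v$, and let $H_0\supset H_1\supset\cdots$ be the candidate sets containing it. Since $\frac76\sqrt{9/16}=\frac78$,
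$$\sqrt{w(H_j)}\,\hat\beta_{H_j}(v)\le\sum_{i\le j}\Big(\frac78\Big)^{j-i}\sqrt{w(H_i)}\,\beta_{H_i}(v).$$
Young's inequality, followed by Lemma 4 with $q=9/16$, gives
$$\sum_j w(H_j)\hat\beta_{H_j}(v)^2\le64\cdot16\sum_x w(x)u(x,v)^2.$$
Multiply by $c(v)$ and sum over $v$. ∎

**Lemma 8.** *For every $x$,* $\displaystyle\sum_{H:\,x\in X_H}\frac1{L_H(x)}\le832\,m(x).$

*Proof.* Let $H_0\supset H_1\supset\cdots$ be the candidate sets containing $x$. Put $J=\{j:x\in X_{H_j}\}$, $L_j=L_{H_j}(x)$ and $\sigma=\sum_{j\in J}1/L_j$. Define $a_j\in\mathbb R^V$ to equal $\hat\beta_{H_j}(v)/\sqrt{c(v)}$ on the path from $x$ to $r_{H_j}$, and zero elsewhere. Then $\|a_j\|^2=L_j$.

For $i\le j$, the inflation ensures that $a_i\le(6/7)^{j-i}a_j$ on the support of $a_j$. Hence $\langle a_i,a_j\rangle\le(6/7)^{j-i}L_j$, and the vector $a=\sum_{j\in J}a_j/L_j$ satisfies
$$\|a\|^2\le\sum_{i\in J}\frac1{L_i}\Big(1+2\sum_{d\ge1}(6/7)^d\Big)=13\sigma.$$
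Let $z(v)=\sqrt{c(v)}\,u(x,v)$. Then $\|z\|^2=m(x)$, and $\langle a_j,z\rangle\ge1/8$ for $j\in J$. So $\sigma/8\le\langle a,z\rangle\le\sqrt{13\,\sigma\,m(x)}$, which is the claim. ∎

By Lemma 6 and Cauchy–Schwarz,
$$\sum_H w(H)\|S_H\|\le\Big(\sum_H w(H)F_H\Big)^{1/2}\Big(4\sum_H\sum_{x\in X_H}\frac{w(x)}{L_H(x)}\Big)^{1/2}.$$
Lemmas 7 and 8 now give (3), because $\sqrt{1024\cdot4\cdot832}<2000$. With (1) and Lemma 3, we conclude that
$$\sum_x w(x)\,b(B,x)\le2000\,\mathrm{QOPT}(T).\tag{4}$$

Next, turn $B$ into a decision tree $D$ by querying each batch in any order, skipping the vertices that have left the candidate set. We have $W_v\overline W_v\le W_v^2-\sum_{K\in H_v-v}w(K)^2$, and the right-hand sides telescope over $v\in S_H$ to at most $w(H)^2$. By Cauchy–Schwarz,
$$\operatorname{geo}(D)\le\sum_H w(H)\|S_H\|=\sum_x w(x)\,b(B,x).$$

Finally, take any decision tree $D$. At each $v$, guess the direction of the heaviest component of $H_v-v$, if there is one, and set $\lambda_v=(\overline W_v/W_v)^{1/2}$. Then
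$$\sum_x w(x)\kappa(x)\le\sum_v c(v)\big(W_v\lambda_v+\overline W_v/\lambda_v\big)=2\operatorname{geo}(D).$$
Theorem 1 gives $\mathrm{QOPT}(T)=O(\operatorname{geo}(D))$, which closes the cycle of inequalities. ∎

### 3.2 One strategy for all targets

**Theorem 3.** *Let $T$ be a tree with costs $c$. For every batch strategy $B$ there is a quantum strategy with $t(x)=O(b(B,x))$ for all $x$. Conversely, for every quantum strategy there is a batch strategy $B$ with $b(B,x)=O(t(x))$ for all $x$.*

*Proof.* The first claim follows from Lemma 5 and Theorem 1.

For the second, (4) shows that $\min_B\sum_x w(x)b(B,x)\le2000\sum_x w(x)t(x)$ for all positive integer weights. By scaling and continuity, this holds for all nonnegative weights. There are finitely many batch strategies, so the minimax theorem gives a random batch strategy with $\mathbb E\,b(B,x)\le2000\,t(x)$ for every $x$. The following lemma, proved in Appendix C, removes the randomness.

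**Lemma 9.** *For every random batch strategy $B$ for a tree there is a deterministic batch strategy $B^*$ with $b(B^*,x)\le64\,\mathbb E\,b(B,x)$ for all $x$.*

This completes the proof of the theorem. ∎

**Corollary 1.** *On a tree $T$, the optimal value of $\max_x t(x)$ is $\Theta(\operatorname{td}_2(T))$, where*
$$\operatorname{td}_2(H)=\min_{\emptyset\ne S\subseteq H}\Big(\|S\|+\max_{K\in H-S}\operatorname{td}_2(K)\Big).$$

With $c(S)$ in place of $\|S\|$, the same recursion defines the classical worst-case cost. For unit costs that cost is the treedepth.

### 3.3 How large is the speedup?

**Theorem 4.** *Let $T$ be a tree with $N$ leaves, and let $R\ge1$ be an integer. If $\max c/\min c\le R$, then for every quantum strategy there is a decision tree $D$ with*
$$c(Q(D,x))=O\big(\sqrt{\min\{N,R\}}\big)\cdot t(x)\quad\text{for all }x.$$
*For every $T$ and $R$ there are costs of ratio at most $R$, and weights, for which $\mathrm{OPT}(T)/\mathrm{QOPT}(T)=\Omega(\sqrt{\min\{N,R\}})$.*

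*Proof.* Take the batch strategy given by Theorem 3. The factor $\sqrt N$ follows from Lemma 5.

For the factor $\sqrt R$, let $C=R\cdot\min c$ and simulate each batch $S$ as follows. While the vertices of $S$ in the candidate set cost more than $C$ in total, query a centroid for their costs. Then query the remaining ones. Put $z=c(S)/C$. The simulation costs at most $Cz$ if $z\le1$, and at most $C(\log_2z+2)$ otherwise. Both are at most
$$3C\sqrt z=3\sqrt{C\,c(S)}\le3\sqrt R\,\|S\|.$$
The extra queries only shrink the later candidate sets.

For the lower bound, let $k=\min\{N,R\}$. Give $k$ leaves cost 1 and the same sufficiently large weight. Give all other vertices cost $R$ and weight 1. A single batch finds any of the $k$ leaves at cost $\sqrt k$. A decision tree can only test them one at a time until it pays $R\ge k$, so its average cost on them is at least $k/2$. ∎

Thus only a constant factor can be saved on any tree with uniform costs, and on any path with arbitrary costs, whatever the weights. In particular, the worst-case quantum search time of a unit-cost tree is within a constant factor of its treedepth.

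## 4 Searching in general graphs

On a unit-cost clique with uniform weights, the classical average cost is $(n+1)/2$, while Grover's algorithm gives $t(x)=O(\sqrt n)$. The following bound is therefore tight up to its constant.

**Theorem 5.** *For every instance $(G,c,w)$ and every quantum strategy in the model of Section 2.3,*
$$\mathrm{OPT}(G)=O\Big(\sum_x w(x)\,t(x)^2\Big).$$

*Proof.* Let $u$ be the assignment given by Lemma 3. We build separators by region growing. Here it does not lose its usual logarithmic factor.

**Lemma 10.** *Every connected induced subgraph $H$ has a $6/5$-separator $S_H$ with*
$$c(S_H)\le3456\,(\operatorname{avg}_H m)\sum_{v\in H}c(v)\beta_H(v)^2.$$

*Proof.* Let $K(x,S)$ be the component of $H-S$ containing $x$, or $\emptyset$ if $x\in S$. Say that $S$ *isolates* $x$ if $w(K(x,S))\le w(H)/2$.

By (2) and Lemma 1, every pair $x,y\in H$ has a random set $S_{xy}=S_{yx}$ that meets all $x$–$y$ paths in $H$, with $\Pr[v\in S_{xy}]\le u(x,v)u(y,v)$. This set isolates $x$ or $y$. Let $\pi(x)$ be the probability that it isolates $x$ when $y$ is drawn from $H$ in proportion to $w$. By symmetry $\operatorname{avg}_H\pi\ge1/2$, so $\pi\ge1/4$ on at least a third of the weight.

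Call $x$ *good* if $\pi(x)\ge1/4$ and $m(x)\le6\operatorname{avg}_Hm$. By Markov's inequality, the good vertices have weight at least $w(H)/6$. For a good $x$, conditioning gives a random set $S_x$ that always isolates $x$ and satisfies $\Pr[v\in S_x]\le4u(x,v)\beta_H(v)$.

Fix a good $x$, and put
$$g(v)=\Pr[v\in K(x,S_x)],\qquad h(v)=g(v)+\Pr[v\in S_x].$$
Then $h(x)=1$, and $h(v)\ge g(v')$ whenever $v$ and $v'$ are adjacent. For $\rho\in[2/3,1)$ let $I_\rho=\{g>\rho\}$ and $J_\rho=\{h>\rho\}$. The set $J_\rho$ contains $x$, the set $I_\rho$, and all neighbors of $I_\rho$. Since $\operatorname{avg}_Hg\le1/2$, we have $w(I_\rho)\le3w(H)/4$.

Let $\mu(v)=c(v)\beta_H(v)^2$. We claim that for every $U\subseteq H$ some $\rho\in[2/3,1)$ satisfies
$$c\big(U\cap(J_\rho\setminus I_\rho)\big)\le576\,m(x)\,\mu(U\cap J_\rho).\tag{5}$$
Denote the left-hand side by $f(\rho)$, and let $F(\rho)=\int_\rho^1f$. By Cauchy–Schwarz,
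$$F(\rho)\le\sum_{v\in U\cap J_\rho}c(v)\big(h(v)-g(v)\big)\le4\sqrt{m(x)\,\mu(U\cap J_\rho)}.$$
If (5) always fails, then $f>36F^2$ on $[2/3,1)$. As $f$ is integer-valued, it follows that $f\ge1$, and so $F(5/6)\ge1/6$. On the other hand, $(1/F)'=f/F^2>36$ almost everywhere on $[2/3,5/6]$, which gives $1/F(5/6)>6$. This contradiction proves the claim.

Start with $U=H$ and $S_H=\emptyset$. While $U$ contains a good vertex $x$, choose $\rho$ as in (5), add $U\cap(J_\rho\setminus I_\rho)$ to $S_H$, and remove $J_\rho$ from $U$. No edge joins $I_\rho$ to the new $U$. Hence every component of $H-S_H$ lies in one of the chosen sets $I_\rho$ or in the final $U$, and has weight at most $5w(H)/6$. The removed sets $U\cap J_\rho$ are disjoint, so summing (5) gives the bound on $c(S_H)$. ∎

Apply the lemma recursively and query each separator in any order. The resulting decision tree has cost at most $\sum_Hw(H)c(S_H)$. Let $m^*(y)$ be the maximum of $\operatorname{avg}_Hm$ over the sets $H\ni y$ of the recursion. Then
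$$(\operatorname{avg}_Hm)\,\beta_H(v)^2\le\Big(\operatorname{avg}_H\big(\sqrt{m^*}\,u(\cdot,v)\big)\Big)^2.$$
For each $v$, apply Lemma 4 with $q=5/6$ to the sets $H$ containing $v$. This gives
$$\sum_Hw(H)c(S_H)=O\Big(\sum_vc(v)\sum_yw(y)m^*(y)u(y,v)^2\Big)=O\Big(\sum_yw(y)m^*(y)m(y)\Big).$$
The sets $H$ form a laminar family, so Doob's maximal inequality gives $\sum_yw(y)m^*(y)^2\le4\sum_yw(y)m(y)^2$. The theorem follows from Cauchy–Schwarz and $m\le t$. ∎

A large separator does not by itself guarantee a speedup outside trees.

**Theorem 6.** *If $G$ has a $k\times k$ grid minor, where $k\ge2$, then every quantum strategy has $\max_xt(x)=\Omega(k/\sqrt{\log k})$. If $G$ is the grid itself, the bound also holds for the uniform average of $t$.*

*Proof.* First let $G$ be the grid with uniform weights. Take $u$ from Lemma 3, and put $\beta=\beta_G$ and $\bar m=\operatorname{avg}_Gm$. Since $c\ge1$, we have $\sum_v\beta(v)^2\le\bar m$.

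For each pair $x,z$ fix a grid path that stays within distance 2 of the segment $xz$. If this path contains $v$, and $d=|x-v|\ge4$, then $z$ lies in a cone with apex $x$ and angle $O(1/d)$. The cone contains $O(k^2/d)$ grid points. So for a uniform $z$ the path contains $v$ with probability $O(1/(1+|x-v|))$.

Choose $x,y,z$ uniformly and independently. The paths from $x$ and from $y$ to $z$ together contain an $x$–$y$ path. By (2), symmetry and Cauchy–Schwarz,
$$1\le O(1)\cdot\mathbb E_x\sum_v\frac{u(x,v)\beta(v)}{1+|x-v|}\le O(1)\cdot\sqrt{\bar m}\,\Big(\sum_v\beta(v)^2\,\mathbb E_x\frac1{(1+|x-v|)^2}\Big)^{1/2}.$$
The last expectation is $O(k^{-2}\log k)$. Hence $\bar m=\Omega(k/\sqrt{\log k})$.

For a minor, choose one target $x$ in each branch set, and replace the values $u(x,\cdot)$ on each branch set by their Euclidean norm. Every grid path lifts to a path through its branch sets. By Cauchy–Schwarz we obtain an amplitude assignment for the unit-cost grid, and no value $m(x)$ has increased. ∎

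On the unit-cost grid, repeatedly taking the middle row and column as a batch gives $b(B,x)=O(\sqrt k)$ and classical cost $O(k)$. So Theorem 3 fails for grids, and their worst-case speedup is at most $O(\sqrt{\log k})$.

More generally, a planar graph of treewidth $k$ has a grid minor of side $\Omega(k)$ [16] and a decision tree of height $O(k\log n)$ [7]. The worst-case speedup on unit-cost planar graphs is therefore $O(\log^{3/2}n)$.

## 5 Conclusions and further work

On trees, quantum search amounts to measuring separators in the $\ell_2$ norm instead of the $\ell_1$ norm, up to a constant factor and for every target. The classical separator algorithm needs no change beyond squaring the costs. We have not optimized the constants, and we have not bounded the number of gates used between queries.

The main remaining question is to describe $\mathrm{QOPT}$ for general graphs. Even for the unit-cost $k\times k$ grid, our bounds on the average search time leave a gap between $k/\sqrt{\log k}$ and $k$. One may also ask for which graph classes beyond trees Theorem 3 holds.

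## A Related work

**Classical search.** The problem, the separator subroutine and the recursion of Algorithm 1 come from [18]. The extended version [19] adds target-dependent costs and a linear relaxation for trees. Both papers survey the classical literature.

**Quantum search on stars and paths.** Ambainis [3] proved that searching items with known times $t_i$ takes time $\Theta((\sum_it_i^2)^{1/2})$, which is the origin of the norm $\|S\|$. Montanaro [15] determined the expected cost of unit-time unstructured search under a prior, up to a constant factor. Høyer, Neerbek and Shi [10] proved an $\Omega(\log n)$ bound for ordered search by a weighted adversary argument.

**Quantum search on trees.** The closest work is Montanaro's [14]. For forest-like posets with unit costs he gives worst-case bounds $\Omega(1/\sqrt\gamma)$ and $O(\log n/\sqrt\gamma)$, where $\gamma$ is a splitting parameter of the poset. His algorithm already applies Grover search repeatedly around a central element. For all posets he bounds the classical complexity by $O(Q^2\log n)$, where $Q$ is the bounded-error quantum complexity.

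His forest problem, with a marked element promised to exist, is a special case of ours. Add a common root to the Hasse diagram and make all its nodes prohibitively expensive. Subdivide each edge by a unit-cost vertex, and represent each element by a unit-cost pendant leaf. Lemma 2 and Theorem 3, applied to these leaves, determine $Q$ up to a constant factor.

Search in computation trees [20] is a different problem, since a query there does not point toward the target.

**Techniques.** Condition (2) is a per-target variant of the minimax form of the positive-weight adversary bound [17]. Per-input adversary costs were developed in [6], and our local moves follow spatial search [1]. The general adversary bound characterizes quantum query complexity by a semidefinite program [11], but it does not relate the optimum to a classical strategy.

Theorem 1 combines known ideas: guesses and weights on decision trees [4, 8, 13], the two-reflection algorithm of [11], and time averaging and variable-time composition in the spirit of [5, 6]. Region growing goes back to [12], and the quadratic growth argument in Lemma 10 is related to the one used for effective resistance in [2]. Our main contribution is the converse direction, which rounds an arbitrary quantum strategy to separators with only a constant loss over all levels.

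## B Quantum implementation of guided decision trees

We prove Theorem 1. Fix $M$. We construct the procedure required by Lemma 2, with $\tau(x)=100\kappa(x)$.

**Vectors.** For each $v$, let $E_v$ have the orthonormal basis $e_+,e_-,e_0$, together with one vector $e_a$ for each response $a$ at the corner $\{v\}$. For the guess $g$ and for every other response $a$, put
$$p_g=\sqrt{\lambda_v}\,e_+,\quad n_g=\sqrt{\lambda_v}\,e_-,\qquad p_a=\frac{e_-}{\sqrt{\lambda_v}}+e_0+e_a,\quad n_a=\frac{e_+}{\sqrt{\lambda_v}}+e_0-e_a.$$
For all responses $a,a'$, the product $\langle n_a,p_{a'}\rangle$ is 1 if $a\ne a'$ and 0 otherwise. The squared norms are $\lambda_v$ for the guess and at most $3/\lambda_v$ for the other responses.

Let $\mathbf p_x,\mathbf n_x\in\bigoplus_vE_v$ be the sums of these vectors over $v\in Q(D,x)$, using the responses for target $x$. If $x\ne y$, then $x$ and $y$ receive different responses at their last common query and equal responses at all earlier ones. Thus $\langle\mathbf n_x,\mathbf p_y\rangle$ is 1 if $x\ne y$ and 0 otherwise.

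Let $\mathcal K$ be $\bigoplus_vE_v$ extended by orthonormal vectors $|s\rangle$ and $|y\rangle$ for $y\in V$. Let $O_x$ fix these new vectors and act on $E_v$ as the reflection that fixes $p_a$ and negates its orthogonal complement, where $a$ is the response for $x$. Then $O_x\mathbf p_x=\mathbf p_x$ and $O_x\mathbf n_x=-\mathbf n_x$. Put
$$\xi_x=|s\rangle+|x\rangle+M^{-1/2}\mathbf p_x,\qquad \eta_x=|s\rangle-|x\rangle+M^{1/2}\mathbf n_x.$$
Let $\mathcal R$ be the reflection of $\mathcal K$ that fixes the span of all $\xi_y$ and negates its complement. It does not depend on the target. The vector $O_x\eta_x$ is orthogonal to every $\xi_y$, so
$$\xi_x-\mathcal RO_x\xi_x=0,\qquad \eta_x-\mathcal RO_x\eta_x=2(|s\rangle-|x\rangle).\tag{6}$$

**The walk.** Place $\mathcal K$ at position $\emptyset$. For each $v$, add $2c(v)-1$ copies of $E_v$, one for each intermediate stage of the round trip to $\{v\}$. One step $U$ advances $E_v$ and all its copies to the next stage, cyclically, while $|s\rangle$ and the vectors $|y\rangle$ stay in place. It applies $O_x$ to the copy arriving at $\{v\}$, and then applies $\mathcal R$ to $\mathcal K$. This step uses one move.

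For $z\in\mathcal K$, let $\tilde z$ be $z$ plus the images of each component $z_v\in E_v$ at all intermediate stages of its round trip. The intermediate stages cancel in $\tilde z-U\tilde z$, so
$$\tilde z-U\tilde z=z-\mathcal RO_xz.\tag{7}$$
Each component $z_v$ contributes $2c(v)\|z_v\|^2$ to $\|\tilde z\|^2$. Hence $\|\tilde{\mathbf p}_x\|^2$ and $\|\tilde{\mathbf n}_x\|^2$ are at most $6\kappa(x)$.

**Analysis.** The procedure picks $k\in\{0,\dots,M-1\}$ uniformly and measures $U^k|s\rangle$. It outputs $y$ if the outcome is $|y\rangle$, and an arbitrary vertex otherwise.

Let $A=\frac1M\sum_{k<M}U^k$, and suppose that $M\ge100\kappa(x)$. By (6) and (7), $A\tilde\xi_x=\tilde\xi_x$. Therefore
$$\langle x|A(|s\rangle+|x\rangle)\ge1-\sqrt{6\kappa(x)/M}\ge\frac34.$$
The same equations give
$$\|A(|s\rangle-|x\rangle)\|=\frac{\|\tilde\eta_x-U^M\tilde\eta_x\|}{2M}\le\frac{\sqrt{2+6M\kappa(x)}}M\le\frac14.$$
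Thus $\langle x|A|s\rangle\ge1/4$. By convexity, the success probability $\frac1M\sum_{k<M}|\langle x|U^k|s\rangle|^2$ is at least $1/16$. Lemma 2 and $\kappa(x)\ge c(x)$ complete the proof. ∎

## C Other omitted proofs

### C.1 Proof of Lemma 9

We use induction on the size of $T$. A batch strategy can be *restricted* to a subtree $H$ by intersecting every batch with $H$ and omitting the empty ones. The result is a batch strategy for $H$, because a nonempty intersection of subtrees is connected. We construct an initial sequence of batches that costs each target at most 64 times the amount by which the subsequent restriction lowers its expected cost.

**Schedules.** For a vertex $y$, place the batches of $B$ for target $y$ consecutively on a time axis starting at 0. A batch $S$ occupies an interval of length $\|S\|$. Divide this interval, in a fixed order of the vertices, by giving length $c(v)^2/\|S\|$ to each $v\in S$. Let $\mu_{y,\tau}(v)$ be the expected length given to $v$ within $[0,\tau]$, so that $\mu_{y,\tau}(T)\le\tau$.

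Say that $x$ *follows $y$ until $\tau$* if no batch of $y$ that ends strictly before $\tau$ meets $P_{xy}$. In that case the schedules of $x$ and $y$ both cover $[0,\tau]$ and agree on it. Every batch has norm at least 1, so any vertex follows any other until time 1.

**Construction.** Choose $r_0$ arbitrarily. For $k\ge1$, let $r_k$ be a centroid of $T$ for $\mu_{r_{k-1},2^{k-1}}$. Let $\ell_k(v)$ be the probability that $v$ belongs to a batch of $r_k$ ending strictly before $2^k$. The norms of these batches sum to at most $2^k$, so $\sum_vc(v)^2\ell_k(v)\le4^k$.

Lemma 1 with $\theta=1/4$ gives a set $Z_k$ with $\|Z_k\|\le2\cdot2^k$ that meets $P_{xr_k}$ whenever $\ell_k(P_{xr_k})\ge1/4$. By the union bound, if $Z_k$ misses $P_{xr_k}$, then $x$ follows $r_k$ until $2^k$ with probability at least $3/4$.

The strategy $B^*$ uses the batches $Z_1,Z_2,\dots$, each intersected with the current candidate set and skipped if empty. It stops at the first $k$ for which the candidate set $H$ remaining after $Z_k$ does not contain $r_k$. We put $H=\emptyset$ if the target has been found. Such a $k$ exists, since $\ell_k(r_k)=1$ for large $k$. The cost so far is less than $4\cdot2^k$.

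**Progress.** Let $\tau=2^{k-1}$. The target $x$ follows $r_{k-1}$ until $\tau$ with probability at least $3/4$, either because $k=1$ or because the sequence did not stop at step $k-1$. The subtree $H$ avoids the centroid $r_k$, so $\mu_{r_{k-1},\tau}(H)\le\tau/2$. Consequently, the expected length that the schedule of $x$ gives to vertices outside $H$ is at least $3\tau/4-\tau/2=\tau/4$.

For every batch $S$,
$$\|S\|-\|S\cap H\|\ge\frac{\|S\setminus H\|^2}{2\|S\|},$$
and the right-hand side is half the length that $S$ gives to vertices outside $H$. Restricting $B$ to $H$ therefore lowers the expected cost of $x$ by at least $\tau/8=2^k/16$, where the restricted cost is zero if $H=\emptyset$. This is at least $1/64$ of the cost paid so far. Since $H$ is smaller than $T$, the induction hypothesis completes the proof. ∎
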